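Claude

*Autonomous unpublished manuscript*

UDC 62-506 CYBERNETICS AND CONTROL THEORY

# ON ADAPTIVE SYSTEMS THAT ARE TOLD ONLY OF SUCCESS OR FAILURE

**Abstract.** A system must place its control in a hidden convex set, and learns only whether it has done so. The set contains a ball of known radius γ about an unknown linear function of the sensor, both the function and the sensor having norm at most 1. Otherwise the set is chosen adversarially, before the system's random draw. For scalar control we construct a system with $O(\gamma^{-6})$ expected failures over all time and polynomial work per step. For control of any fixed dimension $k\ge2$, the expected number of failures and the work per step and sensor coordinate are at most $\exp O(\gamma^{-1/2}\log(1/\gamma))$. The exponent 1/2 is optimal, already for discs in the plane, if the continuous learning-with-errors problem is exponentially hard.

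Yakubovich ⁽¹⁾ posed the problem of building a system that is informed of the success or failure of its actions and, from some moment on, only succeeds. His solution uses more information than this. By condition (III) of ⁽¹⁾ the numerical error of each action can be measured, and the finitely convergent algorithms of ⁽²⁾ take the direction of a correction from its sign. A bare signal of failure has no sign, and the parameters compatible with it form a nonconvex set. They can be searched exhaustively, but the work is then exponential. Below we determine the cost of doing without condition (III), for randomized systems and convex target conditions that do not anticipate the random draw. In terms of the inverse margin, the cost is polynomial for one target inequality and at most quasipolynomial for a fixed number of linearly independent ones. For discs in the plane it is exponential in the square root, the lower bound being conditional.

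In contextual search ⁽³⁾ and in adaptation with binary sensors ⁽⁴⁾, the observed bit gives the direction of the error. A bit without direction is studied in bandit classification. There, polynomial bounds on the total number of failures were obtained by exhaustive methods ⁽⁵⁻⁷⁾. Kernel perceptrons give superpolynomial bounds for general linearly separable data ⁽⁸⁾, which is the closest earlier result. That method needs the outcome of each action to be a function of the sensor, and this is not so here. Other borrowed ideas are credited where they are used.

**1°.** At each moment $t=0,1,\dots$ the robot receives a *sensor* $\sigma_t\in R^N$, $|\sigma_t|\le1$, and chooses a *control* $v_t\in R^k$. The *target condition* is $v_t\in C_t$. The set $C_t$ is never shown. The robot receives only the signal $\chi_t$, equal to 1 if $v_t\notin C_t$ (failure) and to 0 otherwise. The *brain equations* have the form

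$$v_t=\mathcal V(\sigma_t,\tau_t,\omega_t),\qquad \tau_{t+1}=\mathcal T(\sigma_t,\tau_t,\omega_t,\chi_t),$$

where $\tau_t$ is the *tactic* and the $\omega_t$ are independent random draws. An *operation* is an arithmetic operation, comparison or square root on real numbers, or a uniform draw from an interval or from a ball in $R^k$.

We say that a class of problems is *solved with complexity $K$* if one algorithm supplies, for every $N$, brain equations with two properties: a step takes at most $KN$ operations, and $E\sum_{t\ge0}\chi_t\le K$ for every problem of the class. In our constructions the tactic changes only after a failure. Thus, with probability one, from some moment on the target condition holds and $\tau_t$ is constant. This is intelligence in the sense of ⁽¹⁾.

**2°. The regulator with an alarm.** Let $y_{t+1}=bv_t+(\xi,\sigma_t)+\zeta_t$, where $\sigma_t$ consists of measured inputs and $\zeta_t$ is a disturbance with $|\zeta_t|\le\varepsilon_0-\gamma$. The parameters $\xi$ and $b\ne0$ are unknown, including the sign of $b$, and $|\xi|\le|b|\le1$. The output is not measured. An alarm sounds when $|y_{t+1}|>\varepsilon_0$.

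**3°. The grasshopper that does not see its misses.** At each moment a new prey appears, and the grasshopper of ⁽¹⁾ makes a jump $v_t\in R^2$. It catches the prey if it lands within distance $\varepsilon_0$ of the prey's next position. That position, taken relative to the starting point, differs from an unknown linear function of $\sigma_t$ of norm at most 1 by at most $\varepsilon_0-\gamma$. The grasshopper learns only whether the prey was caught.

**4°.** We turn to the general case. Let $B(z,r)$ denote a closed ball, and let a number $0<\gamma\le1/2$ be known. We assume the following.\*

(I). The sets $C_t$ are convex.

(II). There is an unknown $k\times N$ matrix $\Theta$ of operator norm at most 1 such that $B(z_t,\gamma)\subset C_t$ for all $t$, where $z_t=\Theta\sigma_t$ is the *ideal control*.

(III). The pair $(\sigma_t,C_t)$ may depend on the past in any way, but $\omega_t$ is independent of this pair and the past taken together.

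\* The smoothness assumption of ⁽¹⁾ serves to approximate the ideal control by a linear combination of $N$ known functions. Taking their values as $\sigma_t$ and changing scales, we obtain (II). Condition (III) says that the environment does not see the current random draw. Both examples satisfy (I)–(III) when the disturbance and the prey have this property.

**Theorem 1.** *For $k=1$, the class of all problems satisfying (I)–(III) is solved with complexity $O(\gamma^{-6})$. The implied constant is absolute.*

A power of $1/\gamma$ is unavoidable. Take $N=\lfloor1/(4\gamma^2)\rfloor$, present the coordinate vectors in turn, let $\Theta$ have independent equiprobable entries $\pm2\gamma$, and put $C_t=B(z_t,\gamma)$. Every robot then fails at least $N/2$ times on average.

Our robot estimates the powers of the ideal control separately. It treats these estimates as the moments of a distribution, and reweights that distribution by positive polynomials, as is done in rounding sum-of-squares relaxations ⁽⁹⁾.

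Fix a degree $D$. Let $d$ be the number of multi-indices $\alpha$ in $k$ variables with $1\le|\alpha|\le D$. For a polynomial $g(z)=g_0+\sum g_\alpha z^\alpha$ and a vector $M\in R^d$, put

$$M[g]=g_0+\sum g_\alpha M_\alpha,\qquad \|g\|^2=\sum g_\alpha^2,\qquad |g|_1=|g_0|+\sum|g_\alpha|.$$

Note that $\|g\|\le|g|_1$ and that $|\cdot|_1$ is submultiplicative.

Call a pair $(z,C)$ *admissible* if it can occur as $(z_t,C_t)$ in the class considered, and let $\chi$ be the indicator of the complement of $C$. A *probe of size $A$ for $M$* is a random pair $(v,g)$, with $\deg g\le D$ and $\|g\|\le A$, such that for every admissible pair

$$E\,\chi(v)\,\bigl(g(z)-M[g]\bigr)\ \ge\ E\,\chi(v).\tag{1}$$

**Lemma 1.** *Suppose that for every $M\in R^d$ a probe of size $A\ge1$ can be drawn in $S$ operations. Then there are brain equations with $E\sum\chi_t\le2dA^2$ that take $O(dA^2(N+d)+S)$ operations per step.*

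**Proof.** The tactic is a list of pairs $(\sigma_s,g_s)$, initially empty. At moment $t$ compute

$$M_\alpha=A^{-2}\sum_s g_{s,\alpha}\,(\sigma_s,\sigma_t)^{|\alpha|},$$

draw a probe $(v_t,g_t)$ for $M$, and apply $v_t$. After a failure, append $(\sigma_t,g_t)$ to the list.

The analysis is the usual one for perceptrons. Let $\theta_i$ be the rows of $\Theta$, and put

$$\tau^\alpha=A^{-2}\sum_s g_{s,\alpha}\sigma_s^{\otimes|\alpha|},\qquad \theta^\alpha=\theta_1^{\otimes\alpha_1}\otimes\dots\otimes\theta_k^{\otimes\alpha_k},\qquad \Phi=\sum_\alpha|\tau^\alpha-\theta^\alpha|^2 .$$

The scalar products of $\tau^\alpha$ and $\theta^\alpha$ with $\sigma_t^{\otimes|\alpha|}$ are $M_\alpha$ and $z_t^\alpha$. Therefore

$$\Phi_t-\Phi_{t+1}\ge A^{-2}\chi_t\bigl(2(g_t(z_t)-M[g_t])-1\bigr).$$

By (1) and (III), $E(\Phi_t-\Phi_{t+1})\ge A^{-2}E\chi_t$. Since $\Phi_0\le d$, the expected number of failures is at most $dA^2$.

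To bound the work, empty the list whenever its length reaches $\lceil2dA^2\rceil$. Conditionally on the past, each period that begins with an empty list contains at most $dA^2$ failures on average. By Markov's inequality it ends with probability at most 1/2. Summing over the periods proves the lemma.

We shall use a simple way of producing probes. Suppose that finitely many points $v_j$ and polynomials $g_j$ satisfy, for all admissible pairs,

$$\sum_{j:\ v_j\notin C}\bigl(g_j(z)-M[g_j]\bigr)\ge1\quad\text{whenever some } v_j\notin C.\tag{2}$$

Put $A=\sum\|g_j\|$ and choose $(v_j,\,Ag_j/\|g_j\|)$ with probability $\|g_j\|/A$. The left side of (1) is then the sum in (2), so this is a probe of size $A$.

**Proof of Theorem 1.** Take $D=3$. By Lemma 1 it suffices to satisfy (2), for every $M$, with $\sum\|g_j\|=O(\gamma^{-3})$, using $O(1/\gamma)$ operations. Put $m=M_1$ and $s=M_2-m^2$.

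*Degenerate moments.* If $|m|\ge2$, take the single pair $v=0$, $g=-z\,\mathrm{sign}\,m$. If $M_2\ge2$, take $v=0$, $g=-z^2$. If $|m|<2$ and $s\le\gamma^2/2$, take $v=m$, $g=2\gamma^{-2}(z-m)^2$. In the last case a failure implies $|z-m|>\gamma$, which gives (2).

Now let $|m|<2$, $M_2<2$ and $s>\gamma^2/2$. Let $x_-<m<x_+$ be the roots of

$$(x-m)^2-s^{-1}M[(z-m)^3]\,(x-m)-s=0 .$$

Put $\ell=x_+-x_-$, $p_+=(m-x_-)/\ell$ and $p_-=1-p_+$. The distribution with masses $p_\pm$ at $x_\pm$ has mean $m$, variance $s$ and third central moment $M[(z-m)^3]$. This gives the Gauss formula

$$M[g]=p_-g(x_-)+p_+g(x_+)\quad(\deg g\le3),\qquad p_-p_+\ell^2=s>\gamma^2/2.\tag{3}$$

In particular $\ell>\gamma$.

If $x_+>2$, then $|x_-|<2$, since $M_2<2$. Take $v=0$ and $g=2\gamma^{-2}(1-z)(z-x_-)^2$. This polynomial is nonnegative on $[-1,1]$, and $M[g]\le-1$ by (3). The case $x_-<-2$ is symmetric.

*The main case: $-2\le x_-<x_+\le2$.* Divide $[x_-,x_+]$ by points $x_-=v_0<\dots<v_n=x_+$ into $n=\lceil\ell/\gamma\rceil$ equal parts. Their length lies in $(\gamma/2,\gamma]$. Let $r_j$ be the midpoint of $[v_{j-1},v_j]$, and put

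$$a_j=r_j-x_-,\qquad b_j=x_+-r_j,\qquad c_j=\frac{p_-a_j}{p_-a_j+p_+b_j},$$

$$G_j(z)=(z-r_j)\bigl[c_j(z-x_-)^2+(1-c_j)(z-x_+)^2\bigr].$$

The polynomial $G_j$ has the sign of $z-r_j$, and $M[G_j]=0$ by (3). Write $\Delta=\min|z-x_\pm|$. We claim that

$$|z-r_j|\ge\gamma/2\quad\text{implies}\quad|G_j(z)|\ge\gamma^2(\gamma+\Delta)/54.\tag{4}$$

If $\Delta\ge\gamma/4$, then $|G_j(z)|\ge\gamma\Delta^2/2\ge\gamma^2(\gamma+\Delta)/40$. Otherwise we may suppose, by symmetry, that $|z-x_+|<\gamma/4$. Then $|z-r_j|\ge2b_j/3$ and $|z-x_-|\ge3\ell/4$. Also $c_j\ge p_-a_j/\ell$, and $a_jb_j/\ell\ge\gamma/8$ because $a_j,b_j\ge\gamma/4$ and $a_j+b_j=\ell$. Hence

$$|G_j(z)|\ge\tfrac38\,p_-\ell^2\cdot a_jb_j/\ell\ge\tfrac3{128}\gamma^3,$$

which proves (4).

Now define

$$H_0=0,\qquad H_j=54\gamma^{-3}G_j\quad(1\le j\le n),\qquad H_{n+1}=\frac{(z-x_-)(z-x_+)}{\gamma\ell},$$

and attach to $v_j$ the polynomial $g_j=H_{j+1}-H_j$, for $0\le j\le n$. All $M[g_j]$ vanish, and $H_{n+1}(z)\ge-\Delta/\gamma$ for all $z$.

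We verify (2). If all the $v_j$ fail, then $z$ is at distance more than $\gamma$ from $[x_-,x_+]$, and the sum in (2) is $H_{n+1}(z)\ge1$. Otherwise, by convexity, the successful points form a block $v_i,\dots,v_j$, and the sum is

$$H_i(z)+\bigl(H_{n+1}(z)-H_{j+1}(z)\bigr).$$

The first term is zero if $i=0$. If $i>0$, then $C$ lies to the right of $v_{i-1}$, so $z-r_i\ge\gamma/2$, and the term is at least 1 by (4). The second term is zero if $j=n$. If $j<n$, then $z-r_{j+1}\le-\gamma/2$, and the term is at least $-\Delta/\gamma+(1+\Delta/\gamma)=1$. Thus (2) holds.

Finally, the coefficients of $G_j$ are bounded Lipschitz functions of $(r_j,c_j)\in[-2,2]\times[0,1]$, with absolute constants. Both $r_j$ and $c_j$ increase with $j$. Hence $\sum\|G_{j+1}-G_j\|=O(1)$ and $\sum\|g_j\|=O(\gamma^{-3})$. The theorem is proved.

**5°.** We pass to vector controls. In 5° and 6° the implied constants depend only on $k$.

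**Theorem 2.** *Fix $k$ and assume (I)–(III).*

*a) The class of all such problems is solved with complexity $\exp O(\gamma^{-1/2}\log(1/\gamma))$.*

*b) The subclass in which $C_t\subset B(z_t,\varepsilon)$, with a known $\varepsilon=\kappa\gamma$, $\kappa\ge2$, is solved with complexity $(2+1/\varepsilon)^{O(\sqrt\kappa\log\kappa)}$. For fixed $\kappa$ this is polynomial in $1/\gamma$.*

*c) The subclass in which each $C_t$ is a box, that is, a product of $k$ intervals, is solved with complexity $\exp O(\log^2(1/\gamma))$.*

The $k$ linearly independent target inequalities of ⁽¹⁾ define a box in suitable known coordinates. The proof uses three lemmas. The first reduces everything to true moments by a variant of Gilbert's procedure ⁽¹⁰⁾. We write $\mu[g]=\int g\,d\mu$.

**Lemma 2.** *Suppose that a probe of size $A\ge1$ is available for the moments of every finitely supported probability measure $\mu$ on $B(0,1)$. Then every $M\in R^d$ has a probe of size $8A$. It is obtained from at most one such measure, at an additional cost of $(2dA)^{O(1)}$ operations.*

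**Proof.** Let $\varphi(z)=(z^\alpha)\in R^d$. If $|M|\ge\sqrt d+1$, take $v=0$ and the polynomial with coefficient vector $-M/|M|$. Otherwise $|\varphi(z)-M|\le a:=2\sqrt d+1$ on the unit ball.

Put $\beta=1/(2A)$. Choose a grid $Z$ of $(2dA)^{O(1)}$ points of the ball such that every $\varphi(z)$, $|z|\le1$, is within $\beta/4$ of $\varphi(Z)$. Start from $S_0=0$. As long as some $z\in Z$ satisfies $(S_j,\varphi(z)-M)\le\beta|S_j|/2$, put $S_{j+1}=S_j+\varphi(z)-M$. Then $|S_{j+1}|^2\le|S_j|^2+\beta|S_j|+a^2$, and by induction $|S_j|\le\beta j/2+a\sqrt j$.

If $j$ reaches $\lceil4a^2/\beta^2\rceil$, the empirical measure $\mu$ of the chosen points has moment vector within $\beta$ of $M$. A probe $(v,g)$ for $\mu$ then has $|\mu[g]-M[g]|\le1/2$, so $(v,2g)$ is a probe for $M$.

If the process stops earlier, then $S_j\ne0$ and $(S_j,\varphi(z)-M)\ge\beta|S_j|/4$ on the whole ball. Take $v=0$ and the coefficient vector $8AS_j/|S_j|$. The lemma is proved.

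Put $\delta=\gamma/2$. Let $e$ be uniform in $B(0,1)\subset R^k$, and let $\psi(e)=(k+2)(1-|e|^2)/2$. For an admissible pair $(z,C)$ define

$$f(r)=E\chi(r+\delta e),\qquad F(r)=E\,\psi(e)\chi(r+\delta e),\qquad I(r)=(\nabla F(r),\,r-z).$$

The gradient of $F$ can be estimated from one trial, as in ⁽¹¹⁾.

**Lemma 3.** *The function $F$ is continuously differentiable, and*

$$\nabla F(r)=\frac{k+2}{\delta}E\,e\,\chi(r+\delta e),\qquad I\ge\delta|\nabla F|,\qquad f\le F+I.\tag{5}$$

*If $C$ is a box, each summand $(r_i-z_i)\,\partial_iF(r)$ of $I(r)$ is nonnegative.*

**Proof.** Regard $F$ as a function of $(r,\delta)$. It is the convolution of $\chi$ with a compactly supported Lipschitz kernel that is smooth off a sphere. We may therefore differentiate the kernel, and the derivatives of $F$ are continuous. This gives the formula for $\nabla F$, and also

$$\partial_\delta F=-\delta^{-1}E\,\bigl(k\psi+(e,\nabla\psi)\bigr)\chi(r+\delta e)=(k+2)(f-F)/\delta .$$

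Let $\delta'>0$ and $|z'-z|+\delta'\le\gamma$, so that $z'+\delta'e\in C$ for all $e$. If $r+\delta e\in C$, the whole segment between these two points lies in $C$. Thus $F$ does not increase when $(r,\delta)$ moves towards $(z',\delta')$:

$$(\nabla F,z'-r)+(\delta'-\delta)\,\partial_\delta F\le0 .$$

Taking $\delta'=\delta$ and all $z'\in B(z,\delta)$ gives $I\ge\delta|\nabla F|\ge0$. Taking $z'=z$ and $\delta'=2\delta$ gives $I\ge(k+2)(f-F)$. This proves (5). For a box, the same monotonicity holds when the single coordinate $r_i$ moves towards $z_i$. The lemma is proved.

Let $\mu$ be a probability measure on $B(0,1)$, and let $W\ge1$. Call $r$ an *anchor* if we are given polynomials $w_1,\dots,w_k$ of degree less than $D$ such that

$$\mu[w_i]=1,\qquad \mu[z_iw_i]=r_i,\qquad |w_i|_1\le W,\qquad w_i\ge1/W\ \text{ on } B(0,1).$$

We require $w_1=\dots=w_k$, except in the class of boxes. A convex combination of anchors is an anchor, with the same combination of their weights.

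**Lemma 4.** *Let $L\ge1$ anchors be given, together with a polynomial $Q$ such that $\deg Q\le D$, $|Q|_1\le W$ and $\mu[Q]\le0$. Suppose that $Q(z)\ge1$ for every $z\in B(0,1)$ at distance more than $\delta$ from all these anchors. Then $\mu$ has a probe of size $O(LW^3\gamma^{-2})$.*

**Proof.** The anchors lie in $[-1,1]^k$. Join them by a polygonal path $r(s)$, $0\le s\le1$, of speed at most $2\sqrt kL$, and interpolate their weights linearly. Put $\Lambda=2\sqrt kL/\delta$ and $a=1+(W+1)\Lambda$. Draw $s$ and $e$ uniformly and independently, and set

$$v=r(s)+\delta e,\qquad g(z)=aW\,\frac{k+2}{\delta}\sum_i e_i\,(r_i(s)-z_i)\,w_{s,i}(z)+\psi(e)Q(z).$$

The size is as stated, and $\mu[g]=\psi(e)\mu[Q]\le0$. Let a bar denote the average over $s$. By Lemma 3,

$$E\chi(v)\bigl(g(z)-\mu[g]\bigr)\ge a\bar I+Q(z)\bar F,\qquad E\chi(v)=\bar f\le\bar I+\bar F .$$

If $Q(z)\ge1$, inequality (1) follows. Otherwise some anchor is within $\delta$ of $z$, and $F$ vanishes at that anchor by (II). Integrating $|\nabla F|\le I/\delta$ along the path gives $\bar F\le\Lambda\bar I$. Since $Q(z)\ge-W$,

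$$a\bar I+Q(z)\bar F\ge(1+\Lambda)\bar I\ge\bar I+\bar F .$$

The lemma is proved.

**6°. Proof of Theorem 2.** By Lemmas 1 and 2, it suffices to construct a probe for each finitely supported $\mu$, with $d$, the size and the work per atom all within the stated bound. For this we use polynomials of the kinds employed for intersections of halfspaces in ⁽⁸, ¹²⁾.

*Part b).* Put $\rho=1/\lceil40\kappa\rceil$. Let $U$ be a $\rho/36$-net of the unit sphere with $\kappa^{O(1)}$ points, and put $K_0=10|U|/\rho$. Let $n$ be the least positive integer for which the Chebyshev polynomial satisfies $T_n(1+\rho)^2\ge K_0$. Since $T_n(1+\rho)\ge\frac12(1+\sqrt{2\rho})^n$, we have $n=O(\sqrt\kappa\log\kappa)$. Take $D=4n$.

Let $V\ni0$ be a $\gamma$-net in $B(0,1)$ with $O(\gamma^{-k})$ points, and put $q_v(z)=(|z-v|/\varepsilon)^D$.

Suppose first that $\mu[q_v]\ge2$ for all $v\in V$. Taking $v=0$ shows that $\varepsilon<1$, so a point $v_\infty$ of norm 2 always fails. Attach $q_v$ to each $v\in V$, and $-\sum_vq_v$ to $v_\infty$. The sum in (2) equals $\sum_{v\in V\cap C}(\mu[q_v]-q_v(z))$. It has at least one term, and every term is at least 1. So we have a probe.

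Otherwise $\mu[q_{v_0}]<2$ for some $v_0\in V$. In the coordinates $y=(z-v_0)/(2\varepsilon)$, Hölder's inequality gives

$$\mu[|y|^j]\le2^{1-j},\qquad1\le j\le4n.\tag{6}$$

Fix $u\in U$ and write $x=(u,y)$. For $|h|\le2$ put

$$p_h=T_n\bigl(1+(x-h)/2\bigr),\qquad w_h=1+p_h^2,\qquad \Psi(h)=\mu[(x-h+\rho)w_h].$$

We have $|T_n(\xi)|\le1$ for $|\xi|\le1$, and $|T_n(\xi)|\le|2\xi|^n$ otherwise. Hence always $|p_h|\le(4+|y|)^n$, and

$$|p_h|\le\max(1,|x|^n)\quad\text{if } x\le h\text{ or } h=2.\tag{7}$$

By (6) and (7),

$$\Psi(-2)\ge1-\mu[|x|^{2n+1}]>0,\qquad \Psi(2)\le-1+2\rho+\mu[|x|^{2n+1}]<0 .$$

So there is a multiple $h=h_u$ of $\rho$ in $(-2,2]$ with $\Psi(h)\le0<\Psi(h-\rho)$.

The inequality $\Psi(h)\le0$ bounds $\mu[w_h]$. The region $x\le h$ contributes at most 3. The region $x>h$ contributes at most

$$\rho^{-1}\mu[(x-h+\rho)_+w_h]\le\rho^{-1}\mu[(h-\rho-x)_+w_h]\le\rho^{-1}\mu[(2+|x|)(2+|x|^{2n})]\le9/\rho .$$

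Thus $\mu[w_h]\le10/\rho$. Writing $w_{u,h}$ to show the dependence on $u$, we see that

$$Q=\sum_{u\in U}w_{u,h_u}-K_0\quad\text{satisfies}\quad\mu[Q]\le0 .$$

The inequality $\Psi(h-\rho)>0$ supplies an anchor. Put $y_u=\mu[y\,w_{h-\rho}]/\mu[w_{h-\rho}]$, with the weight $w_{h-\rho}/\mu[w_{h-\rho}]$. Then $(u,y_u)>h_u-2\rho$. By (6) and the inequalities of Minkowski and Jensen,

$$1\le\mu[w_{h-\rho}]\le2\cdot5^{2n},\qquad |y_u|^{2n}\le2\mu[(4+|y|)^{4n}]\le2\cdot5^{4n}.$$

In particular $|y_u|\le36$.

Let $Y$ be the convex hull of the $y_u$. As the anchors for Lemma 4 take a $2\rho$-net in $Y$. By Carathéodory's theorem it can be formed from $L=\kappa^{O(1)}$ convex combinations of $k+1$ of the $y_u$, with coefficients on a grid.

Suppose that $y$ is at distance $\Delta\ge8\rho$ from $Y$. There is a unit vector $u^*$ with $(u^*,y-y')\ge\Delta$ for all $y'\in Y$. For the nearest $u\in U$,

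$$(u,y-y_u)\ge\Delta-\frac{\rho}{36}(\Delta+72)\ge4\rho .$$

Hence $(u,y)\ge h_u+2\rho$ and $Q\ge1+T_n(1+\rho)^2-K_0\ge1$. If instead $\Delta<8\rho$, then $y$ is within $10\rho$ of an anchor. In the original coordinates this distance is at most $20\varepsilon\rho\le\delta$. Thus Lemma 4 applies.

It remains to collect the bounds. We have $|T_n|_1\le3^n$, and $|x|_1=O(1/\varepsilon)$ as a polynomial in $z$. Hence $W$ and $|q_v|_1$ are at most $(2+1/\varepsilon)^{O(n)}$. So are $d$, $L$, $|V|$, $1/\gamma$ and the work per atom. This proves b).

*Part a).* All controls used in b) have norm at most 2. Replacing $C_t$ by $C_t\cap B(z_t,3)$ therefore changes no signal. Apply b) with $\varepsilon=3$.

*Part c).* We use Newman's rational approximation in the manner of Beigel, Reingold and Spielman ⁽¹³⁾. Put $\rho=1/\lceil6\sqrt k/\gamma\rceil$. Let $J$ and $l$ be the least integers with $2^{2-J}\le\rho$ and $9^l\ge4k+2$, and set

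$$P(x)=4k\prod_{j=0}^J(1+2^{j-2}x)^{2l},\qquad G(x)=\frac{P(x)-P(-x)}x,\qquad H(x)=P(-x)+\frac{P(x)}{4k}.$$

The polynomial $P$ is nonnegative and has nonnegative coefficients. It follows that $G\ge1$, $H\ge1$ and $xG/H\ge-1$ on the whole line. For $\rho\le x\le4$, one of the numbers $2^{j-2}x$ lies in $[1,2]$. Hence $P(x)\ge9^lP(-x)$, and so $xG/H\ge2k$ on this interval.

Let $u$ run over the $2k$ signed coordinate vectors. For thresholds $h_u$ put

$$x_u=(u,z)-h_u,\qquad w_u=G(x_u)\prod_{u'\ne u}H(x_{u'}),\qquad Q=\sum_ux_uw_u .$$

Begin with $h_u=\mu[(u,z)]$ and with recorded weights $\hat w_u=1$. As long as $\mu[x_uw_u]>0$ for some $u$, record $\hat w_u=w_u/\mu[w_u]$ and then increase $h_u$ by $\rho$. Throughout this process

$$h_u-\rho\le\mu[(u,z)\hat w_u]\le1 .$$

It therefore ends after $O(1/\rho)$ steps. At the end $\mu[Q]\le0$, and $|x_u|\le3$ on the unit ball.

If some $x_u\ge\rho$, then

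$$Q=\prod_uH(x_u)\sum_u\frac{x_uG(x_u)}{H(x_u)}\ge2k-(2k-1)=1 .$$

Otherwise each $z_i$ is within $2\rho$ of the segment with ends $\mu[z_i\hat w_{\pm u}]$, where $u$ is the $i$-th coordinate vector. For each $i$ separately, let the $i$-th weight range over the convex combinations of these two $\hat w_{\pm u}$ whose coefficients are multiples of $\rho$. This gives $(1+1/\rho)^k$ anchors, one of which is within $3\rho\sqrt k\le\delta$ of $z$.

Lemma 4 applies with $D=O(J)$ and $W=\exp O(J^2)$, where $J=O(\log(1/\gamma))$. The theorem is proved.

**7°.** We now show that, subject to a hardness hypothesis, the difference between Theorems 1 and 2a) cannot be removed.

In the problem CLWE$_n$ (continuous learning with errors) one receives independent samples $(y,b)$, where $y\in R^n$ is a centred Gaussian vector with covariance $(2\pi)^{-1}\mathrm{Id}$. In the *null* case, $b$ is uniform on $[0,1)$ and independent of $y$. In the *planted* case,

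$$b=2\sqrt n\,(\theta,y)+\eta\pmod1 .$$

Here $\theta$ is a uniformly random unit vector common to all samples, and $\eta$ is an independent centred Gaussian variable with variance $1/(2\pi n^2)$. An algorithm *solves* the problem if its probabilities of answering "planted" in the two cases differ by at least 1/2.

Bruna, Regev, Song and Tang ⁽¹⁴⁾ gave a polynomial quantum reduction to this problem from the worst-case lattice problems GapSVP and SIVP with polynomial approximation factors. We call CLWE *exponentially hard* if, for some $c_0>0$ and all large $n$, solving it takes at least $2^{c_0n}$ operations. This is an unproved hypothesis.

**Theorem 3.** *Fix $k\ge2$. Let $n\ge10$, $N=n+n^2$ and $\gamma=10^{-6}n^{-2}$. Consider only those problems satisfying (I)–(III) in which the $C_t$ are balls of radius 1 and the pairs $(\sigma_t,C_t)$ are independent and identically distributed. Let $K$ be a positive integer with $T=10^6nK^2\le2^n$. Suppose that some brain equations take at most $S$ operations per step and, on every such problem, fail at most $K$ times on average in the first $T$ steps. Then CLWE$_n$ can be solved in $T(S+n^{O(1)})$ operations.*

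*Consequently, if CLWE is exponentially hard, this class cannot be solved with complexity less than $\exp(c_1\gamma^{-1/2})$, for some $c_1>0$ and all large $n$.*

**Proof.** We place the hidden projection on a parabola, as in the lower bounds for intersections of halfspaces ⁽¹⁵, ¹⁶⁾. Frequent *ordinary* steps punish every control near the parabola. Rare *exceptional* steps can be won only by such a control. A similar conflict underlies the lower bounds for apple tasting ⁽¹⁷⁾.

*The problem.* Fix $\theta$. For a planted sample put $x=y/\sqrt n$ and $s=(\theta,x)$. Call the sample *typical* if $|x|\le1$ and $|\eta|\le1/4$. By Chernoff's bound, a sample is atypical with probability at most $4^{-n}+2e^{-\pi n^2/16}\le1/(10T)$. At each step the problem uses a fresh sample conditioned to be typical.

The sensor is $\sigma=(x,\,x\otimes x)/100$. The first two rows of $\Theta$ are $(\theta,0)$ and $(0,\theta\otimes\theta)$, and any further rows are zero. We magnify the control space 100 times and omit zero coordinates. Then $z=(s,s^2)$, the balls must have radius 100, and the margin must be at least $100\gamma$.

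Put $\rho=1/(16n)$. For real $c$, let

$$L_c(v)=v_2-2cv_1+c^2,\qquad \nu_c=(-2c,1)/\sqrt{1+4c^2},$$

so that $L_c(z)=(s-c)^2$. Each step is independently declared exceptional with probability $p=\rho/(800K)$, and ordinary otherwise.

At an ordinary step, draw an integer $j$ uniformly from $[-4n,4n)$, and put $c=(j+\{b+1/2\})/(2n)$, where the braces denote the fractional part. Since $2ns+\eta\equiv b\pmod 1$, we have $\Delta:=|s-c|\ge2\rho$. Let $P=(c,\,c^2+2\rho^2)$, and let $C$ be the ball with centre $P+100\nu_c$. On this ball $L_c\ge2\rho^2$. From $|s|\le1$ and $|c|\le2$ we obtain

$$|z-P|^2\le17\Delta^2,\qquad (z-P,\nu_c)=\frac{\Delta^2-2\rho^2}{\sqrt{1+4c^2}}\ge\frac{\Delta^2}{10}.$$

So the squared distance from $z$ to the centre is at most $100^2-3\Delta^2\le100^2-12\rho^2$. The margin is therefore at least $0.06\rho^2\ge100\gamma$. This ball can be computed without knowing $\theta$.

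At an exceptional step, let $C$ be the ball with centre $z-(100-\rho^2/5)\nu_s$. Its margin is $\rho^2/5\ge100\gamma$, and $L_s\le\rho^2$ on it.

Call a control $v$ *risky* if $L_a(v)\le\rho^2$ for some $a\in[-1,1]$. This can be tested without knowing $\theta$. A control that is not risky fails at every exceptional step.

*The algorithm for CLWE.* Run the robot for $T$ steps on the given samples, replacing $x$ by 0 when $|x|>1$. At an ordinary step, compute the ball and give the corresponding signal. At an exceptional step, stop and answer "planted" if the control is risky, and signal failure otherwise. Answer "null" as soon as $10K$ failures have occurred or the $T$ steps are over.

*The planted case.* With probability at least 0.9 all $T$ samples are typical. Conditionally on this, the simulation coincides, until it stops, with a run on the problem just described. The answer "null" then requires either that this run has at least $10K$ failures, or that it has fewer than $10K$ exceptional steps. The first event has probability at most 0.1 by Markov's inequality. The second has probability at most 0.1 by Chebyshev's inequality, since $pT\ge40K$. So the answer is "planted" with probability at least 0.7.

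*The null case.* Now $c$ is uniform on $[-2,2)$. Both $c$ and the type of the step are independent of the past and of the control. Let $v$ be risky, with $L_a(v)\le\rho^2$. The identity

$$L_c(v)=L_a(v)+2(a-v_1)(c-a)+(c-a)^2$$

shows that $L_c(v)<2\rho^2$ for all $c$ in an interval of length $\rho$ on one side of $a$. Hence a risky control produces a failure with conditional probability at least $(1-p)\rho/4\ge\rho/8$.

At most $10K$ failures occur, so the expected number of risky controls is at most $80K/\rho$. Each of them leads to the answer "planted" with conditional probability $p$. This answer therefore has probability at most $80Kp/\rho=0.1$.

The first assertion is proved. For the second, take $S=KN$. If $K\le2^{c'n}$ with $c'$ sufficiently small and $n$ large, then $T\le2^n$ and the algorithm takes fewer than $2^{c_0n}$ operations. Since $n=10^{-3}\gamma^{-1/2}$, the theorem follows.

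The obstacle in Theorem 3 is purely computational. Following ⁽⁵⁻⁷⁾, keep a $\gamma/2$-net of the matrices $\Theta$, play a point whose $\gamma/2$-neighbourhood contains the largest share of their predictions, and discard that share after a failure. This makes only $O(N\gamma^{-k}\log(1/\gamma))$ failures, but its work is exponential in $N$.

Thus the regulator of 2° can be made intelligent at polynomial cost. For the grasshopper of 3° the logarithm of the worst-case cost is $\gamma^{-1/2+o(1)}$, provided that CLWE is exponentially hard. We have not determined the best exponent for the number of failures in Theorem 1, which lies between 2 and 6, nor whether boxes with $k\ge2$ admit polynomial complexity.

## CITED LITERATURE

1. V. A. Yakubovich, On the theory of adaptive systems, *DAN*, **182**, No. 3 (1968).
2. V. A. Yakubovich, *DAN*, **166**, No. 6 (1966).
3. I. Lobel, R. Paes Leme, A. Vladu, Multidimensional binary search for contextual decision-making, arXiv:1611.00829.
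4. L. Zhang, Y. Zhao, L. Guo, Identification and adaptation with binary-valued observations under non-persistent excitation condition, arXiv:2107.03588.
5. P. Auer, P. M. Long, *Machine Learning*, **36**, 147 (1999).
6. S. Kakade, S. Shalev-Shwartz, A. Tewari, Efficient bandit algorithms for online multiclass prediction, *ICML* (2008).
7. A. Daniely, T. Helbertal, The price of bandit information in multiclass online classification, *COLT* (2013).
8. A. Beygelzimer, D. Pál, B. Szörényi, D. Thiruvenkatachari, C.-Y. Wei, C. Zhang, Bandit multiclass linear classification: efficient algorithms for the separable case, *ICML* (2019), arXiv:1902.02244.
9. B. Barak, J. Kelner, D. Steurer, Rounding sum-of-squares relaxations, *STOC* (2014).
10. E. G. Gilbert, *SIAM J. Control*, **4**, No. 1 (1966).
11. A. Flaxman, A. Kalai, H. B. McMahan, Online convex optimization in the bandit setting, *SODA* (2005).
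12. A. Klivans, R. Servedio, Learning intersections of halfspaces with a margin, *J. Comput. System Sci.*, **74** (2008).
13. D. J. Newman, *Michigan Math. J.*, **11** (1964); R. Beigel, N. Reingold, D. Spielman, *J. Comput. System Sci.*, **50** (1995).
14. J. Bruna, O. Regev, M. J. Song, Y. Tang, Continuous LWE, *STOC* (2021), arXiv:2005.09595.
15. A. Klivans, A. Sherstov, Cryptographic hardness for learning intersections of halfspaces, *J. Comput. System Sci.*, **75** (2009).
16. S. Tiegel, Improved hardness results for learning intersections of halfspaces, *COLT* (2024), arXiv:2402.15995.
17. D. Helmbold, N. Littlestone, P. M. Long, Apple tasting, *Information and Computation*, **161** (2000).
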